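# SquareχIL: Minimax-Optimal and Robust Online Imitation Learning from a Noisy Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online imitation learning when each expert label is replaced, with probability $\eta$, by a draw from a known noise distribution, and the goal is to imitate the clean expert. For stochastic experts, existing guarantees either lose a factor of the horizon $H$ or grow linearly with the size of the policy class $\Pi$. We show that neither loss is necessary. Our algorithm, SquareχIL, scores policies by a bounded, $\chi^2$-weighted square loss over probabilities and follows their weighted median. It reaches squared Hellinger error $\varepsilon$ after

$$
O\left(\log|\Pi|\cdot\left[\frac{1}{(1-\eta)\varepsilon}+\frac{\eta}{(1-\eta)^2}\min\left\{\frac{\kappa}{\varepsilon},\frac{H}{\varepsilon^2}\right\}\right]\right)
$$

episodes, where $\kappa\in[0,\infty]$ is the domination coefficient of the noise. We prove a lower bound that matches in every parameter, up to a universal constant, and we also determine the minimax rate in total variation. Finally, a variant of the algorithm remains horizon-free for finite $\kappa$ even when whole episodes are corrupted and the expert lies outside $\Pi$.

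## 1 Introduction

Imitation learning (IL) is a standard model for training a language model from a teacher. In *offline* IL the learner sees expert trajectories. In *online* IL it runs its own policy and asks the expert to label the visited states (Ross et al., 2011). With a clean, realizable expert, offline behavior cloning is already horizon-free and minimax optimal (Foster et al., 2024).

Label noise changes this picture. Offline learning can then require exponentially many episodes in $H$, while online learning requires only polynomially many (Sekhari et al., 2023; Sriraman et al., 2026). The exact online complexity has remained open for stochastic experts. For known noise, Sriraman et al. (2026) give two algorithms. The first, NAIL, uses $H^2\log|\Pi|/((1-\eta)^2\varepsilon^2)$ episodes, a factor $H$ above their lower bound. The second removes that factor and is horizon-free under a domination condition, but its cost is linear in $|\Pi|$.

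> **Q1.** Can one algorithm have both the optimal dependence on $H$ and a logarithmic dependence on $|\Pi|$?

**Contribution 1.** SquareχIL has both (Theorem 1). Like the method that Zhou et al. (2025) introduced for private and robust preference alignment, it replaces the log-loss by a bounded square loss over probabilities that accounts for the label noise (Section 4 uses their idea for robustness). We weight this loss by the median forecast of the policy class. As a result, a constant fraction of the weight is penalized wherever the learner errs, regardless of the horizon.

> **Q2.** What is the minimax rate as a joint function of noise level, domination, horizon and class size?

**Contribution 2.** Theorem 2 matches Theorem 1 for all parameter values, in both squared Hellinger distance and total variation. No logarithmic gap remains.

In practice the noise model may fail on some episodes, and the student class may not contain the teacher.

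> **Q3.** Is horizon-free learning still possible under corruption and misspecification?

**Contribution 3.** It is, under domination (Theorem 3). Misspecification is measured only between trajectory distributions. In particular, the expert may behave arbitrarily at states that it never visits, although the learner does visit and query such states.

Appendix A covers further related work and the origins of our tools.

## 2 Preliminaries

### 2.1 Online Imitation Learning

Consider an episodic Markov decision process (MDP) with horizon $H$, a countable state space, a finite action set $\mathcal A$ and unknown transitions. A Markov policy $\pi=(\pi_h(\cdot\mid s))_{h,s}$ induces a law $P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$. The learner has a finite class $\Pi$ of Markov policies, and $\pi^\star$ denotes the clean expert.

For nonnegative vectors $p,q$, let $d(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. This satisfies $d(p,q)\le 2d(p,p')+2d(p',q)$. We evaluate a policy by

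$$
\mathsf{Hel}(\hat\pi)=d(P^{\hat\pi},P^{\pi^\star}),\qquad \mathsf{TV}(\hat\pi)=\tfrac12\|P^{\hat\pi}-P^{\pi^\star}\|_1 .
$$

Up to a factor of two, the first is the criterion of Sriraman et al. (2026). The second bounds the value gap to the expert for every reward whose total lies in $[0,1]$. We write $x\wedge y=\min\{x,y\}$, and $\lesssim$ hides universal constants only.

### 2.2 Noise and Corruption in Expert Labels

Fix a known level $\eta\in[0,1)$ and a known noise policy $\nu$. Put $\theta=1-\eta$, and define the *forecast* of $\pi$ by

$$
p^\pi_h(\cdot\mid s)=\theta\,\pi_h(\cdot\mid s)+\eta\,\nu_h(\cdot\mid s).
$$

**Definition 1 (Noisy expert; Sriraman et al., 2026).** In each of $n$ episodes, the learner runs a policy and observes the trajectory. It then receives independent labels $z_h\sim p_h^{\pi^\star}(\cdot\mid s_h)$ for $h\in[H]$.

When $\nu$ is uniform, this is randomized response. The model therefore includes experts who release each label under local differential privacy.

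**Definition 2 (Domination; Sriraman et al., 2026).** A pair $(\pi,\pi')$ *$\kappa$-dominates* $\nu$ if

$$
\nu_h(a\mid s)\le\kappa\,(\pi_h(a\mid s)+\pi'_h(a\mid s))
$$

whenever the sum on the right is positive. The value $\kappa=\infty$ imposes no condition.

**Definition 3 (Episode-level Huber corruption).** Conditionally on the earlier episodes, each episode is corrupted with probability at most $\alpha$. The decision may depend on the current trajectory, and is made before the labels are drawn. In a corrupted episode an adversary chooses all $H$ labels.

## 3 Realizable Noisy Expert

Let $p$ be a distribution and $q\in\mathbb R_+^{\mathcal A}$ a reference vector. A *clipped ratio* of $p$ to $q$ is a vector $r\in[0,2]^{\mathcal A}$ such that

$$
q(a)r(a)=p(a)\wedge 2q(a),\qquad r(a)=2\ \text{ whenever }p(a)>2q(a).
$$

Thus $r=(p/q)\wedge2$, with a free choice only where $p(a)=q(a)=0$. The loss of $r$ on label $z$ is

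$$
\ell_q(r,z)=\sum_a q(a)r(a)^2-2r(z). \tag{1}
$$

**Algorithm 1: SquareχIL.** Let $w_1$ be uniform on $\Pi$. For $t=1,\dots,n$:

1. For each $(h,s,a)$, let $q_h(a\mid s)$ be a $w_t$-weighted median of $\{p^\pi_h(a\mid s)\}_{\pi\in\Pi}$.
2. Let $r_h^\pi(\cdot\mid s)$ be the clipped ratio of $p^\pi_h(\cdot\mid s)$ to $q_h(\cdot\mid s)$, with $0/0=1$.
3. At each $(h,s)$, let $\hat\pi_t$ use the action distribution of a policy $\pi\in\Pi$ that minimizes $d(p^\pi_h(\cdot\mid s),q_h(\cdot\mid s))$.
4. Run $\hat\pi_t$, receive the labels, and set
$$
w_{t+1}(\pi)\propto w_t(\pi)\exp\Big(-\frac1{16}\sum_{h=1}^H\ell_{q_h(\cdot\mid s_h)}\big(r^\pi_h(\cdot\mid s_h),z_h\big)\Big).
$$

Output $\hat\pi=\hat\pi_t$ for a uniformly random $t\in[n]$.

Every policy used is Markov, and Steps 1–3 need to be evaluated only at visited states. The algorithm does not need to know $\kappa$.

### 3.1 Intuition behind SquareχIL

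**1. A weighted square loss over probabilities.** When $q>0$, the loss (1) equals

$$
\sum_a\frac{\big(p(a)\wedge2q(a)-\mathbf 1\{z=a\}\big)^2}{q(a)}
$$

up to a term that does not depend on $p$. This is the Brier score used by Zhou et al. (2025), with $\chi^2$ weights and clipping. The weights make it sensitive to rare actions, whose effects accumulate over an episode. The clipping keeps the contribution of each label bounded.

**2. Following the median.** Suppose a policy of weight $1/H$ disagrees with a deterministic expert everywhere, and the expert has the remaining weight. The statewise mean leaves the expert's path with constant probability. Yet eliminating the bad policy raises $\log w_t(\pi^\star)$ by only about $1/H$. The median avoids this mismatch. For every action, at least half of the weight lies on the side of the median opposite to the expert, and has at least the median's excess loss.

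### 3.2 Theoretical Guarantees

**Assumption 1.** We have $\pi^\star\in\Pi$, and $(\pi^\star,\pi)$ $\kappa$-dominates $\nu$ for every $\pi\in\Pi$, where $\kappa\in[0,\infty]$.

Define

$$
R_{\mathsf{Hel}}(e)=1\wedge\left(\frac e\theta+\min\left\{\frac{\eta\kappa e}{\theta^2},\frac{\sqrt{\eta He}}{\theta}\right\}\right),
\qquad
R_{\mathsf{TV}}(e)=1\wedge\frac{\sqrt{(\theta+\eta(\kappa\wedge H))\,e}}{\theta}.
$$

When $\kappa=\infty$, the first entry of the inner minimum is omitted. Both functions are concave, nondecreasing and zero at zero.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\zeta$, Algorithm 1 satisfies, for both $\mathsf D\in\{\mathsf{Hel},\mathsf{TV}\}$,*

$$
\frac1n\sum_{t=1}^n\mathsf D(\hat\pi_t)\lesssim R_{\mathsf D}\left(\frac{\log(|\Pi|/\zeta)}{n}\right).
$$

*Its output satisfies $\mathbb E\,\mathsf D(\hat\pi)\lesssim R_{\mathsf D}(\log|\Pi|/n)$.*

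**Theorem 2.** *Fix $\eta\in[0,1)$, $\kappa\in[0,\infty]$, integers $H,n\ge1$ and $N\ge2$, and $\mathsf D\in\{\mathsf{Hel},\mathsf{TV}\}$. There are a three-action MDP, a class with $|\Pi|\le N$, and a noise policy $\kappa$-dominated by every pair in $\Pi$, such that every online learner has*

$$
\max_{\pi^\star\in\Pi}\mathbb E\,\mathsf D(\hat\pi)\gtrsim R_{\mathsf D}\left(\frac{\log N}{n}\right).
$$

*This holds even if the learner knows the MDP and may use history-dependent policies.*

For $\varepsilon$ below a universal constant, the minimax numbers of episodes are therefore

$$
n_{\mathsf{Hel}}\asymp\log|\Pi|\left[\frac1{\theta\varepsilon}+\frac{\eta}{\theta^2}\min\left\{\frac\kappa\varepsilon,\frac H{\varepsilon^2}\right\}\right],
\qquad
n_{\mathsf{TV}}\asymp\frac{(\theta+\eta(\kappa\wedge H))\log|\Pi|}{\theta^2\varepsilon^2}.
$$

**Interplay between noise and horizon.** The horizon enters only through $\eta H$, the expected number of replaced labels per episode. At $\eta=0$ we recover the clean rate $\log|\Pi|/n$ of Foster et al. (2024). Domination helps in Hellinger distance when $\kappa\ll H/\varepsilon$, and in total variation when $\kappa\ll H$.

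**Comparison with prior noisy-expert IL.** Without domination, Theorem 1 replaces the $H^2$ of NAIL by $\eta H$ in the $\varepsilon^{-2}$ term. With domination it is horizon-free, like the elimination algorithm of Sriraman et al. (2026), and reduces that algorithm's $|\Pi|$ to $\log|\Pi|$. Those authors already showed that horizon dependence is unavoidable without domination. Theorem 2 gives the joint dependence on all parameters.

## 4 Corrupted and Misspecified Expert

In Algorithm 1, one corrupted episode can change a log-weight by order $H$. We now bound the influence of an entire episode. The loss (1) depends on the label only through the bounded linear term $r(z)$. We can therefore choose $q$ so that this term cancels across policies for *every* label.

Given a nonempty set $\mathcal W\subseteq\Pi$ with positive weights $w$, call $(q,(r^\pi)_{\pi\in\mathcal W})$ a *balanced center* if each $r^\pi$ is a clipped ratio of $p^\pi$ to $q$ and

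$$
\sum_{\pi\in\mathcal W}w(\pi)\,(r^\pi(a)-1)=0\qquad\text{for all }a. \tag{2}
$$

Lemma D.1 shows that one always exists. Below, quantities at step $h$ are evaluated at $s_h$.

**Algorithm 2: Robust SquareχIL.** The inputs are a step size $\lambda$ and an optional *ratio test*. Let $w_1$ be uniform. In episode $t$, all policies start *awake*.

1. For $h=1,\dots,H$:
   - Compute a balanced center $(q_h,r_h^\pi)$ of the awake policies under $w_t$. Set $r_h^\pi\equiv1$ for sleeping policies, and set $q_h=0$ if none is awake.
   - Draw $a_h$ from a policy in $\Pi$ that minimizes $d(p_h^\pi,q_h)$. This defines $\hat\pi_{t,h}$.
   - Put $g_h^\pi=\sum_a(p_h^\pi(a)-q_h(a))(r_h^\pi(a)-1)$. Policy $\pi$ sleeps for the rest of the episode if $\sum_{k\le h}g_k^\pi\ge1$.
   - If the ratio test is on, $\pi$ also sleeps when $\prod_{k\le h}\pi_k(a_k)/\hat\pi_{t,k}(a_k)\notin[1/4,4]$.
2. Receive the labels and form the scores
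$$
S_h^\pi=\tfrac12\sum_{k\le h}\big[\ell_{q_k}(\mathbf 1,z_k)-\ell_{q_k}(r_k^\pi,z_k)\big].
$$
3. Let $T$ be the first $h$ with $\sum_\pi w_t(\pi)(S_h^\pi)^2>504$, or $H$ if there is none. Set
$$
w_{t+1}(\pi)\propto w_t(\pi)F(\lambda S_T^\pi),\qquad F(x)=1+x+x^2 .
$$

Here $\hat\pi_t$ depends on the states and actions earlier in the episode, but not on that episode's labels.

### 4.1 Theoretical Guarantees

**Theorem 3.** *Suppose episodes are corrupted as in Definition 3, with $\alpha$ unknown. Each of the following holds with probability at least $1-\zeta$.*

*(a) Under Assumption 1, Algorithm 2 with $\lambda=10^{-5}$ and the ratio test off satisfies, for both $\mathsf D\in\{\mathsf{Hel},\mathsf{TV}\}$,*

$$
\frac1n\sum_t\mathsf D(\hat\pi_t)\lesssim R_{\mathsf D}\left(\frac{\log(|\Pi|/\zeta)}n+\alpha\right).
$$

*(b) Let $\pi^\star$ be any Markov policy. Suppose every pair in $\Pi$ $\kappa$-dominates $\nu$, with $\kappa<\infty$, and put $K=(\theta+\eta\kappa)/\theta^2$. Algorithm 2 with $\lambda=10^{-8}/K$ and the ratio test on satisfies*

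$$
\frac1n\sum_t\mathsf{Hel}(\hat\pi_t)\lesssim K^2\left(\min_{\pi\in\Pi}\mathsf{Hel}(\pi)+\frac{\log(|\Pi|/\zeta)}n+\alpha\right).
$$

By convexity, these bounds also hold for the policy that draws $t$ uniformly at the start of each episode and then follows $\hat\pi_t$.

**Comparison with prior misspecified IL.** Rohatgi et al. (2025) obtain a horizon-free approximation ratio from *clean* trajectories. With a noisy expert, offline methods face an exponential lower bound even under realizability. To our knowledge, part (b) is the first horizon-free approximation guarantee for a noisy stochastic expert.

## 5 Key Techniques Highlight

Both upper bounds pass through one quantity. Let $\hat\pi$ be a possibly history-dependent policy, and let $\bar\pi$ be Markov. Along a trajectory of $\hat\pi$, put

$$
b_h=d(p_h^{\hat\pi},p_h^{\bar\pi}),\qquad \Lambda_h=\prod_{k\le h}\frac{\bar\pi_k(a_k)}{\hat\pi_k(a_k)},\qquad \Lambda_0=1.
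$$

Let $\tau_0$ be the first $h$ with $\Lambda_h\notin[1/4,4]$, or $H$ if there is none. Define

$$
\mathsf{err}(\hat\pi,\bar\pi)=\mathbb E^{\hat\pi}\Big[1\wedge\sum_{h\le\tau_0}b_h\Big].
$$

**Lemma 1 (Informal; see Lemmas B.3 and D.2).** *In each episode, $1/w_t(\bar\pi)$ shrinks in expectation by a fraction proportional to $\mathsf{err}(\hat\pi_t,\bar\pi)$, up to terms for corruption and misspecification. No constant depends on $H$.*

This bounds the sum of $\mathsf{err}$ over episodes. Theorem C.1 then converts $\mathsf{err}$, which concerns noisy labels, into distances between clean trajectories. That conversion is the only place where $H$ enters.

## 6 Discussion

Our results concern sample complexity, and both algorithms enumerate $\Pi$. They also require $(\eta,\nu)$ to be known. Some information about the noise is needed, since otherwise different stochastic experts can produce identical labels. For deterministic experts, Sriraman et al. (2026) already handle unknown noise optimally under a margin condition. We do not claim that the dependence on $\alpha$ or the factor $K^2$ in Theorem 3 is optimal.

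## 7 Conclusion

We determined the minimax sample complexity of online imitation from a noisy stochastic expert with known noise. A bounded, median-weighted square loss attains the optimal dependence on the horizon and on the class size simultaneously. The same loss gives horizon-free guarantees under corruption and misspecification. Attaining these rates efficiently for parametric classes is a natural next problem.

## A Additional Related Work

**Imitation and distillation.** Sekhari et al. (2023) study noisy expert feedback through online regression and margin conditions. Other explanations for the benefit of interaction concern realizability and representation (Zhang et al., 2026; Viano et al., 2026).

**Square losses under label noise.** Weng et al. (2025) sharpen the guarantees of Zhou et al. (2025) and extend them to online alignment. Ben-David et al. (2009) and Wu et al. (2023) use exponential weights for online classification with noisy labels, the latter with the Brier score. These works receive one label per round. In our setting, the learner acts for $H$ steps before it sees any label.

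**Origins of our tools.** Without clipping, (1) is the least-squares density-ratio objective of Kanamori et al. (2009). Following the median extends weighted majority (Littlestone and Warmuth, 1994). Bounded functions of likelihood ratios underlie $\rho$-estimation (Baraud et al., 2017), and (2) is an estimating equation in the style of Huber (1964). Sleeping policies are the specialists of Freund et al. (1997). The factor $F$ is related to the updates of Cesa-Bianchi et al. (2007) and the influence function of Catoni (2012). Chain and stopping arguments for Hellinger distance appear in Jayram (2009), Foster et al. (2024) and Goel et al. (2026). We prove the versions that we need.

## B Estimation Bounds for the Weighted Square Loss

Let $\mathbb E_t$ denote expectation conditional on the episodes before $t$.

**Lemma B.1.** *Suppose $\mathbb E_t[w_t(\bar\pi)/w_{t+1}(\bar\pi)]\le1-u_t$, where $u_t$ is determined by the earlier episodes. Then $\sum_tu_t\le\log(|\Pi|/\zeta)$ with probability at least $1-\zeta$, and $\mathbb E\sum_tu_t\le\log|\Pi|$.*

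*Proof.* Since $1-u\le \exp(-u)$, the process $w_t(\bar\pi)^{-1}\exp(\sum_{j<t}u_j)$ is a supermartingale starting at $|\Pi|$. Weights are at most one, so $\mathbb E\exp(\sum_tu_t)\le|\Pi|$. Apply Markov's and Jensen's inequalities. ∎

**Lemma B.2 (One label).** *Let $z\sim p$, and let $r^\star$ be a clipped ratio of $p$ to $q$. Put $u=p-qr^\star\ge0$ and*

$$
\varphi_a(x)=q(a)(x-r^\star(a))^2+2u(a)(2-x),\qquad x\in[0,2].
$$

*Then $\varphi_a$ is convex, nonnegative and zero at $r^\star(a)$. Moreover, $\sum_a\varphi_a(1)\ge d(p,q)$, and every $r\in[0,2]^{\mathcal A}$ satisfies*

$$
\mathbb E\exp\Big(-\tfrac1{16}\big[\ell_q(r,z)-\ell_q(r^\star,z)\big]\Big)\le\exp\Big(-\tfrac1{32}\sum_a\varphi_a(r(a))\Big).
$$

*Proof.* We suppress the argument $a$. The first claim holds because $u>0$ implies $r^\star=2$.

If $p\le2q$ and $q>0$, then $\varphi_a(1)=(p-q)^2/q$. If $p>2q$, then $\varphi_a(1)=2p-3q\ge p-q$. Both values are at least $(\sqrt p-\sqrt q)^2$. The case $p=q=0$ is trivial.

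Let $Z=\ell_q(r,z)-\ell_q(r^\star,z)$. Expanding the square gives

$$
\mathbb EZ=\sum_a\big[q(r-r^\star)^2+2u(r^\star-r)\big]=\sum_a\varphi_a(r(a)).
$$

Its variance satisfies

$$
\operatorname{Var}Z\le4\sum_a(qr^\star+u)(r-r^\star)^2\le4\sum_a\big[2q(r-r^\star)^2+2u(2-r)\big]\le8\,\mathbb EZ.
$$

Also $|Z-\mathbb EZ|\le8$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get

$$
\mathbb E\exp(-Z/16)\le\exp(-\mathbb EZ/16+8\,\mathbb EZ/256)=\exp(-\mathbb EZ/32).\qquad∎
$$

**Lemma B.3 (One episode).** *If $\pi^\star\in\Pi$, Algorithm 1 satisfies*

$$
\mathbb E_t\left[\frac{w_t(\pi^\star)}{w_{t+1}(\pi^\star)}\right]\le1-\frac{\mathsf{err}(\hat\pi_t,\pi^\star)}{512}.
$$

*Proof.* Condition also on the trajectory. Let $\varphi_{h,a}$ be the functions of Lemma B.2 for $(p_h^{\pi^\star},q_h)$, and put $\Phi=\sum_{h,a}\varphi_{h,a}(1)$. Step 3 ensures that $b_h\le4d(p_h^{\pi^\star},q_h)$. Hence $\Phi\ge\frac14\sum_hb_h$.

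Call $\pi$ *opposite* at $(h,a)$ if $1$ lies weakly between $r_h^\pi(a)$ and $r_h^{\pi^\star}(a)$. We have $r_h^\pi(a)\le1$ when $p_h^\pi(a)\le q_h(a)$, and $r_h^\pi(a)\ge1$ when $p_h^\pi(a)\ge q_h(a)$. Since $q_h(a)$ is a median, the opposite policies have weight at least $1/2$. By convexity, each of them satisfies $\varphi_{h,a}(r_h^\pi(a))\ge\varphi_{h,a}(1)$.

Define

$$
Y_\pi=\sum_{h,a}\varphi_{h,a}(1)\,\mathbf 1\{\pi\text{ is opposite at }(h,a)\}.
$$

Then $0\le Y_\pi\le\Phi$ and $\sum_\pi w_t(\pi)Y_\pi\ge\Phi/2$. The labels are conditionally independent, so Lemma B.2 gives

$$
\mathbb E\left[\frac{w_t(\pi^\star)}{w_{t+1}(\pi^\star)}\right]\le\sum_\pi w_t(\pi)\exp(-Y_\pi/32)\le1-\tfrac12\big(1-\exp(-\Phi/32)\big).
$$

The last step bounds the exponential by its chord on $[0,\Phi]$. Since $1-\exp(-x)\ge x/2$ on $[0,1]$, the right side is at most $1-(1\wedge\sum_hb_h)/512$. Average over the trajectory. ∎

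## C Additional Details on Section 3

**Theorem C.1 (Meta theorem).** *Suppose that, at every step and history, the action distributions of $\hat\pi$ and $\bar\pi$ $\kappa$-dominate $\nu$. Let $e=\mathsf{err}(\hat\pi,\bar\pi)$. Then*

$$
d(P^{\hat\pi},P^{\bar\pi})\lesssim R_{\mathsf{Hel}}(e),\qquad \tfrac12\|P^{\hat\pi}-P^{\bar\pi}\|_1\lesssim R_{\mathsf{TV}}(e).
$$

*If $\kappa<\infty$ and $K=(\theta+\eta\kappa)/\theta^2$, then also $P^{\hat\pi}(\exists h:\Lambda_h\notin[1/4,4])\le97Ke$.*

*Proof.* All expectations are under $P^{\hat\pi}$. Let $\tau$ be the smaller of $\tau_0$ and the first $h$ with $\sum_{k\le h}b_k\ge1$. Since $b_h\le2$,

$$
\mathbb E\sum_{h\le\tau}b_h\le3e,\qquad \mathbb E\sum_{h\le\tau}\sqrt{b_h}\le\sqrt{3He}. \tag{3}
$$

Let $O=\{\Lambda_\tau\notin[1/4,4]\}$. On $\{\tau<H\}\setminus O$ the sum of the $b_h$ has reached one, so that event has probability at most $e$.

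*Step 1: removing the noise.* At step $h$, write $x=\hat\pi_h(a)$, $x'=\bar\pi_h(a)$ and $f=\eta\nu_h(a)$. The contribution $b_h(a)$ of action $a$ to $b_h$ satisfies

$$
\theta^2(x-x')^2\le\big(2\theta(x+x')+4f\big)\,b_h(a). \tag{4}
$$

Call $a$ *large* if $\theta(x+x')>2f$, and *small* otherwise. By (4) and Cauchy–Schwarz,

$$
\sum_{\text{large}}\frac{(x-x')^2}{x+x'}\le\frac{4b_h}\theta,\qquad\sum_{\text{small}}|x-x'|\le\frac{\sqrt{8\eta b_h}}\theta. \tag{5}
$$

Let $c_h=d(\hat\pi_h,\bar\pi_h)$. Each nonzero term of $c_h$ is at most $(x-x')^2/(x+x')\le|x-x'|$. For finite $\kappa$, domination and (4) give $c_h\le4Kb_h$. Together with (3) and (5), this yields

$$
C:=\mathbb E\sum_{h\le\tau}c_h\le\min\left\{12Ke,\ \frac{12e}\theta+\frac{\sqrt{24\eta He}}\theta\right\}, \tag{6}
$$

where the first entry is omitted if $\kappa=\infty$.

*Step 2: Hellinger distance.* Let $L_h=\sqrt{\Lambda_h}$. Given the history through $s_h$, its mean is $L_{h-1}(1-c_h/2)$. For $h\le\tau$ we have $L_{h-1}\le2$, so

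$$
1-\mathbb EL_\tau=\tfrac12\mathbb E\sum_{h\le\tau}L_{h-1}c_h\le C.
$$

Since $\mathbb E\Lambda_\tau\le1$, it follows that $\mathbb E(L_\tau-1)^2\le2C$. On $O$ we have both $(L_\tau-1)^2\ge1/4$ and $L_\tau\le2(L_\tau-1)^2$. Thus $\mathbb P(O)\le8C$ and $\mathbb E[L_\tau\mathbf 1_O]\le4C$. Therefore

$$
d(P^{\hat\pi},P^{\bar\pi})=2-2\mathbb EL_H\le2(1-\mathbb EL_\tau)+2\mathbb E[L_\tau\mathbf 1\{\tau<H\}]\le10C+4e.
$$

With (6) and $d\le2$, this proves the Hellinger bound. The probability that $\Lambda_h$ ever leaves $[1/4,4]$ is at most $8C+e\le97Ke$, because $K\ge1$.

*Step 3: total variation.* Total variation is at most $\sqrt d$, so for finite $\kappa$ it is $O(\sqrt{Ke})$. It remains to prove the bound involving $H$.

Call $a$ *regular* if it is large and $x'\le3x$. If $a$ is large and $x'>3x$, then $|x-x'|\le2(x-x')^2/(x+x')$. Hence (5) gives

$$
\sum_{\text{regular}}\frac{(x-x')^2}{x}\le\frac{16b_h}\theta,\qquad
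j_h:=\sum_{\text{not regular}}|x-x'|\le\frac{8b_h+\sqrt{8\eta b_h}}\theta .
$$

Let $u_h(a)=x'/x-1$ for regular $a$, and $u_h(a)=0$ otherwise. Let $\bar u_h$ be its mean under $\hat\pi_h$. Since $\sum_a(x'-x)=0$, we have $|\bar u_h|\le j_h$. We can therefore write

$$
\Lambda_\tau-1=\sum_{h\le\tau}\Lambda_{h-1}\big(u_h(a_h)-\bar u_h\big)+\sum_{h\le\tau}\Lambda_{h-1}\xi_h,
$$

where $|\xi_h|$ has conditional mean at most $2j_h$. The first sum is a stopped martingale, and $\Lambda_{h-1}\le4$ throughout. By (3),

$$
\mathbb E|\Lambda_\tau-1|\le4\sqrt{\frac{48e}\theta}+8\cdot\frac{24e+\sqrt{24\eta He}}\theta .
$$

The total variation equals $\mathbb E(1-\Lambda_H)_+$. Since $|\Lambda_\tau-1|\ge3/4$ on $O$, it is at most

$$
\mathbb E|\Lambda_\tau-1|+\mathbb P(\tau<H)\le\tfrac73\,\mathbb E|\Lambda_\tau-1|+e.
$$

If $e\le\theta$, this is $O(\sqrt{(\theta+\eta H)e}/\theta)$. If $e>\theta$, then $R_{\mathsf{TV}}(e)=1$ and the claim is trivial. ∎

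**Proof of Theorem 1.** By Lemmas B.1 and B.3, $\sum_t\mathsf{err}(\hat\pi_t,\pi^\star)\le512\log(|\Pi|/\zeta)$ with probability at least $1-\zeta$. The expectation of this sum is at most $512\log|\Pi|$. At each state, $\hat\pi_t$ copies a member of $\Pi$, so Theorem C.1 applies with $\bar\pi=\pi^\star$. Concavity of $R_{\mathsf D}$ gives both claims. ∎

**Proof of Theorem 2.** We use Assouad's method. Put $m=\lfloor\log_2N\rfloor$ and $e=m/n\gtrsim(\log N)/n$.

*Construction.* The initial state is uniform on $[m]$ and never changes. Fix $x\in(0,1/4]$ and $\gamma\in(0,1]$, and let $u=x/H$. For $\omega\in\{0,1\}^m$, policy $\pi_\omega$ plays action $1$ in state $i$ with probability $u(1+\gamma\omega_i)$, and otherwise plays $0$.

The noise puts mass $\beta=\frac12\wedge\kappa u$ on each of $0$ and $1$, and the remaining mass on a third action. Every policy gives probability at least $u$ to both $0$ and $1$, so domination holds. Put $k=\beta/u=\kappa\wedge\frac H{2x}$.

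*Information.* Suppose $\omega$ and $\omega'$ differ only in coordinate $i$. The KL divergence between their label laws in state $i$ is at most the $\chi^2$ divergence, which is at most

$$
\frac{2\theta^2u^2\gamma^2}{\theta u+\eta\beta}=\frac{2\theta^2u\gamma^2}{\theta+\eta k}.
$$

Whatever the learner does, the expected number of labels in state $i$ is $nH/m$. Choose

$$
\gamma^2=1\wedge\frac{(\theta+\eta k)e}{4\theta^2x}.
$$

By the chain rule, the two laws of the full interaction have KL divergence at most $1/2$. By Pinsker's inequality, their total variation is at most $1/2$.

*Separation.* Let $Q_0=\mathrm{Ber}(u)^{\otimes H}$ and $Q_1=\mathrm{Ber}(u(1+\gamma))^{\otimes H}$. The one-step distance $d$ is at least $u(\sqrt{1+\gamma}-1)^2\ge u\gamma^2/6$. Hence

$$
d(Q_0,Q_1)\ge2\big(1-\exp(-x\gamma^2/12)\big)\ge x\gamma^2/12.
$$

The all-zero sequence shows that

$$
\tfrac12\|Q_0-Q_1\|_1\ge Hu\gamma(1-2u)^{H-1}\ge x\gamma/2.
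$$

Both losses are sums over the initial state. For any output, the two contributions of state $i$ under $\omega_i=0$ and $\omega_i=1$ add up to at least $d(Q_0,Q_1)/(2m)$ for $\mathsf{Hel}$. For $\mathsf{TV}$ they add up to at least $\|Q_0-Q_1\|_1/(2m)$. The two interaction laws overlap in mass at least $1/2$. Averaging over uniform $\omega$ and summing over $i$ gives

$$
\mathbb E\,\mathsf{Hel}(\hat\pi)\ge x\gamma^2/96,\qquad\mathbb E\,\mathsf{TV}(\hat\pi)\ge x\gamma/8.
$$

*Choice of $x$.* Taking $x=1/4$ gives $x\gamma\ge R_{\mathsf{TV}}(e)/4$ and $x\gamma^2\ge(1\wedge e/\theta)/4$. For $\eta>0$, we may instead take $x=\frac14\wedge\frac{\sqrt{\eta He}}\theta$. Then $\eta ke/\theta^2\ge(\eta\kappa e/\theta^2)\wedge(x/2)$, so

$$
x\gamma^2\gtrsim\min\left\{1,\frac{\eta\kappa e}{\theta^2},\frac{\sqrt{\eta He}}\theta\right\}.
$$

The better of the two choices gives $\mathbb E\,\mathsf{Hel}(\hat\pi)\gtrsim R_{\mathsf{Hel}}(e)$. ∎

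## D Additional Details on Section 4

**Lemma D.1.** *A balanced center exists, and every balanced center has $\sum_aq(a)\le1$.*

*Proof.* Fix $a$. Let $w_+$ and $w_0$ be the weights of the policies in $\mathcal W$ with $p^\pi(a)>0$ and $p^\pi(a)=0$, respectively. The function

$$
q\mapsto\sum_{\pi\in\mathcal W} w(\pi)\big((p^\pi(a)/q)\wedge2-1\big)
$$

is continuous on $(0,\infty)$. It tends to $w_+-w_0$ at zero and is negative for large $q$. If $w_+>w_0$, let $q(a)$ be a root. Otherwise set $q(a)=0$, with $r^\pi(a)=2$ when $p^\pi(a)>0$ and $r^\pi(a)=1-w_+/w_0$ when $p^\pi(a)=0$.

Multiplying (2) by $q(a)$ shows that $q(a)$ is the weighted average over $\mathcal W$ of $p^\pi(a)\wedge2q(a)$. Summing over $a$ gives the second claim. ∎

Write $\psi_h^\pi=r_h^\pi-1\in[-1,1]^{\mathcal A}$ and $v_h^\pi=\sum_aq_h(a)\psi_h^\pi(a)^2$. For an awake policy, each term $(p-q)\psi$ of $g_h^\pi$ equals $q\psi^2$ if $p\le2q$, and equals $p-q$ otherwise. These terms are nonnegative, and

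$$
\max\{v_h^\pi,\ d(p_h^\pi,q_h)\}\le g_h^\pi\le2,\qquad v_h^\pi\le1. \tag{7}
$$

Sleeping policies have $\psi_h^\pi=0$. The sleeping rule therefore gives $\sum_hg_h^\pi\le3$ and $\sum_hv_h^\pi\le2$. The score increments are

$$
X_h^\pi=S_h^\pi-S_{h-1}^\pi=\psi_h^\pi(z_h)-\sum_aq_h(a)\psi_h^\pi(a)-\tfrac12v_h^\pi,\qquad|X_h^\pi|\le3.
$$

**Lemma D.2 (One episode with arbitrary label laws).** *Fix $\bar\pi\in\Pi$ and $0<\lambda\le10^{-5}$. Condition on the past and the current trajectory, and suppose the labels are independent with laws $y_1,\dots,y_H$. Let $\sigma$ be the last step at which $\bar\pi$ is awake. Let $I$ indicate that the ratio test puts $\bar\pi$ to sleep, and set*

$$
G=\sum_{h\le\sigma}g_h^{\bar\pi},\qquad M=\sum_{h\le\sigma}d(y_h,p_h^{\bar\pi}).
$$

*Then*

$$
\mathbb E\left[\frac{w_t(\bar\pi)}{w_{t+1}(\bar\pi)}\right]\le1-\frac{\lambda G}{16}+(1\wedge M)+1000\lambda^2I .
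$$

*Proof.* Write $w=w_t$, and define

$$
Q_h=\sum_\pi w(\pi)(S_h^\pi)^2,\qquad V_h=\sum_\pi w(\pi)\sum_{k\le h}v_k^\pi\le2.
$$

The definition of $T$ and the triangle inequality in $L_2(w)$ give $Q_T\le(\sqrt{504}+3)^2\le700$. By (2), $\sum_\pi w(\pi)S_T^\pi=-V_T/2$ for every label sequence. With $x=\lambda S_T^{\bar\pi}$, we obtain

$$
\frac{w_t(\bar\pi)}{w_{t+1}(\bar\pi)}=\frac{1-\lambda V_T/2+\lambda^2Q_T}{F(x)}. \tag{8}
$$

Since $F\ge3/4$, this ratio is at most $3/2$, which proves the lemma when $M\ge1$. From now on assume $M<1$.

*Step 1: one-step moments.* For nonnegative vectors $y,q$ and $|\psi|\le1$,

$$
\Big|\sum(y-q)\psi\Big|\le d(y,q)+2\sqrt{d(y,q)\sum q\psi^2},\qquad\sum y\psi^2\le2d(y,q)+2\sum q\psi^2. \tag{9}
$$

The first follows from $y-q=(\sqrt y-\sqrt q)^2+2\sqrt q(\sqrt y-\sqrt q)$. The second follows from $y\le2(\sqrt y-\sqrt q)^2+2q$.

For $h\le\sigma$, put $g_h=g_h^{\bar\pi}$, $m_h=d(y_h,p_h^{\bar\pi})$ and $\delta_h=d(y_h,q_h)\le2m_h+2g_h$. By (9), every $\pi$ satisfies

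$$
|\mathbb EX_h^\pi|\le2(\delta_h+v_h^\pi),\qquad\operatorname{Var}X_h^\pi\le2(\delta_h+v_h^\pi). \tag{10}
$$

For $\bar\pi$ we have $\sum p_h^{\bar\pi}(\psi_h^{\bar\pi})^2\le v_h^{\bar\pi}+g_h\le2g_h$. Applying (9) with $p_h^{\bar\pi}$ in place of $q$ gives

$$
\mathbb EX_h^{\bar\pi}=g_h-\frac{v_h^{\bar\pi}}2+\sum(y_h-p_h^{\bar\pi})\psi_h^{\bar\pi}\ge\frac{g_h}2-m_h-2\sqrt{2m_hg_h}\ge\frac{g_h}4-9m_h. \tag{11}
$$

*Step 2: stopped moments.* Under our conditioning, only the labels are random, and $U=T\wedge\sigma$ is a stopping time for them. Note that $S_T^{\bar\pi}=S_U^{\bar\pi}$. Put

$$
A=\mathbb E\sum_{h\le U}g_h,\qquad B=A+\mathbb EV_U+M.
$$

For every $\pi$ we have $\sum_{h\le\sigma}(\delta_h+v_h^\pi)\le2M+2G+2\le10$. Split $S_U^\pi$ into its martingale part and its drift. By (10),

$$
\mathbb E(S_U^\pi)^2\le(4+80)\,\mathbb E\sum_{h\le U}(\delta_h+v_h^\pi).
$$

Together with (11), this gives

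$$
\mathbb EQ_U\le168B,\qquad\mathbb Ex^2\le252\lambda^2B,\qquad\mathbb Ex\ge\lambda(A/4-9M). \tag{12}
$$

On $\{T<\sigma\}$ we have $Q_U>504$, so this event has probability at most $B/3$. Hence

$$
G\le A+3\,\mathbb P(T<\sigma)\le2B.
$$

If $\sigma=H$, then $T=U$. If $\sigma<H$, then $G+I\ge1$. In either case,

$$
\mathbb EQ_T\le168B+700(G+I)\le1568B+700I. \tag{13}
$$

*Step 3: the weight ratio.* For all real $x$,

$$
\tfrac12-2x^2\le\frac1{F(x)}\le\min\{\tfrac43,\ 1-x+x^2\}.
$$

For the upper bound, use $F(x)(1-x+x^2)=1+x^2+x^4$. For the lower bound, $F(x)\le2$ when $|x|\le1/2$, and the left side is negative otherwise.

Since $V_T\ge V_U$ and $\lambda V_U\le1$, the ratio (8) is at most

$$
1-x+2x^2-\tfrac\lambda4V_U+\tfrac43\lambda^2Q_T.
$$

By (12) and (13), its expectation is at most

$$
1-\tfrac\lambda4B+10\lambda M+2600\lambda^2B+1000\lambda^2I.
$$

The lemma follows from $2600\lambda\le1/8$, $10\lambda\le1$ and $B\ge G/2$. ∎

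**Lemma D.3.** *For Markov policies $\bar\pi,\pi^\star$, let $c_h=d(\bar\pi_h(\cdot\mid s_h),\pi^\star_h(\cdot\mid s_h))$ and $\Delta=d(P^{\bar\pi},P^{\pi^\star})$. Then $\mathbb E^{\bar\pi}[1\wedge\sum_hc_h]\le6\Delta$.*

*Proof.* Under $P^{\bar\pi}$, let $L_h$ be the square root of the likelihood ratio of $\pi^\star$ to $\bar\pi$ through step $h$. As in Theorem C.1, it is a supermartingale, and

$$
\mathbb E\sum_hL_{h-1}c_h=2-2\mathbb EL_H=\Delta.
$$

Let $\tau$ be the first $h$ with $L_h<1/2$, or $H$ if there is none. Then

$$
\tfrac14\mathbb P\big(\min_hL_h<\tfrac12\big)\le\mathbb E(L_\tau-1)^2\le2-2\mathbb EL_\tau\le\Delta.
$$

Outside this event, $\sum_hc_h\le2\sum_hL_{h-1}c_h$. The two contributions total at most $4\Delta+2\Delta$. ∎

**Proof of Theorem 3.** Lemma D.2 applies to a corrupted episode after we condition on the adversary's choice and take the $y_h$ to be point masses. Write $G_t,M_t,I_t$ for its quantities in episode $t$, and let $e_t=\mathsf{err}(\hat\pi_t,\bar\pi)$.

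While $\bar\pi$ is awake, the action rule and (7) give $b_h\le4g_h^{\bar\pi}$. If $G_t<1$, then $\bar\pi$ is awake through step $\tau_0$. Thus $1\wedge\sum_{h\le\tau_0}b_h\le4G_t$ in all cases, and

$$
e_t\le4\,\mathbb E_tG_t. \tag{14}
$$

*(a)* Take $\bar\pi=\pi^\star$. Then $I_t=0$, and $M_t=0$ in uncorrupted episodes. Lemmas D.2 and B.1, with (14), give

$$
\sum_te_t\lesssim\log(|\Pi|/\zeta)+\alpha n.
$$

Apply Theorem C.1 and concavity.

*(b)* Let $\bar\pi$ minimize $\mathsf{Hel}$ over $\Pi$, and put $\Delta=\mathsf{Hel}(\bar\pi)$. Theorem C.1 and (14) give $\mathbb E_tI_t\le388K\,\mathbb E_tG_t$. With $\lambda=10^{-8}/K$, it follows that

$$
1000\lambda^2\,\mathbb E_tI_t\le\lambda\,\mathbb E_tG_t/32.
$$

It remains to bound $M_t$. In an uncorrupted episode, joint convexity of $d$ gives $d(p_h^{\pi^\star},p_h^{\bar\pi})\le c_h$, with $c_h$ as in Lemma D.3. Let

$$
J_h=\Big(1\wedge\sum_{k\le h}c_k\Big)-\Big(1\wedge\sum_{k<h}c_k\Big)\ge0.
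$$

This is determined by the trajectory through $s_h$. On $\{h\le\sigma\}$, the ratio test ensures that $\Lambda_{h-1}\ge1/4$. Changing measure and applying Lemma D.3,

$$
\mathbb E_t[1\wedge M_t]\le\alpha+4\sum_h\mathbb E^{\hat\pi_t}[\Lambda_{h-1}J_h]\le\alpha+4\,\mathbb E^{\bar\pi}\sum_hJ_h\le\alpha+24\Delta.
$$

Lemmas D.2 and B.1 now give, with probability at least $1-\zeta$,

$$
\frac\lambda{32}\sum_t\mathbb E_tG_t\le\log(|\Pi|/\zeta)+n(\alpha+24\Delta).
$$

By (14) and Theorem C.1, $d(P^{\hat\pi_t},P^{\bar\pi})\lesssim K\,\mathbb E_tG_t$. The result follows from $\mathsf{Hel}(\hat\pi_t)\le2d(P^{\hat\pi_t},P^{\bar\pi})+2\Delta$ and $K\ge1$. ∎
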